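# The Revenue Gain of Dynamic Pricing in Mobile Social Data Markets with Non-Reciprocal Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence on mobile social platforms is often one-sided, whereas the dynamic pricing schemes of Xiong, Niyato, Wang, Han and Zhang are analyzed for reciprocal ties. We study how much revenue dynamic pricing can add in their linear-quadratic market when reciprocity is dropped. Users are myopic, and dynamic prices are personalized and non-negative. The answer depends on an angle $\theta<\pi/2$ that measures the asymmetry of the social interaction matrix, whose symmetric part is assumed positive definite. Let $\gamma=2\theta/\pi$. If users respond sequentially or play an equilibrium in each period, then for any congestion coefficient, $T$ periods yield at most $\min\{4,2+5\gamma\}T^{\gamma}$ times the optimal static revenue. An explicit network attains at least $0.44\,T^{\gamma}$, so the exponent is exact for every angle. The same network shows that approaching the long-run revenue can take almost linearly many periods in the number of users. Finally, suppose that positive definiteness and the angle bound are imposed only after congestion is included. With equilibrium play in each period, the largest gain is then within absolute constant factors of $(\sec\theta)^{2T-2}$.

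## I. Introduction

A mobile user consumes more social data when the people she follows are active, and less when the radio network is crowded. An operator that revises personal prices over time can exploit both effects. Xiong et al. [1] model this market and propose sequential and simultaneous dynamic pricing schemes. Their Theorem 3 states that the sequential scheme earns at least as much as static pricing. It leaves open how large the advantage of dynamic pricing can be.

The analysis in [1] takes social ties to be reciprocal, with a remark that the model also accommodates more general relations. Reciprocity matters for revenue. When ties are reciprocal and users play an equilibrium, their marginal values are the gradient of a quadratic potential. This limits every dynamic scheme to twice the static revenue. A follower network has no such potential, and the operator gains by serving an influential user before her audience.

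We determine the size of this gain up to absolute constants. Throughout, users are myopic and the dynamic operator does not pay them to consume. Asymmetry is measured by an angle $\theta$, which is defined for matrices with positive definite symmetric part and vanishes for reciprocal ties. Write $\gamma=2\theta/\pi$. Our contributions are the following.

- We prove that $T$ periods earn at most $\min\{4,2+5\gamma\}T^\gamma$ times the optimal static revenue when the social matrix has angle at most $\theta$. For sequential or equilibrium responses, this holds for any number of users and any congestion coefficient. For the lagged simultaneous responses of [1], it holds when every tie is at least the congestion coefficient.
- We construct an acyclic network that attains this bound up to an absolute constant, for every angle and horizon. An arbitrarily small positive angle therefore permits an unbounded gain. On this network, constant-demand schemes earn only a bounded multiple of the static revenue. For $\theta\le\pi/6$ and sequential or equilibrium responses, the same is true of period-by-period maximization. These are the two forms of pricing studied in [1].
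- We consider acyclic networks with $N$ users, in which every tie is at least the congestion coefficient. With sequential or equilibrium responses, $T\le N$ periods secure a worst-case fraction $\Theta((T/N)^\gamma)$ of the long-run revenue.
- We show that the largest gain under equilibrium responses becomes $\Theta((\sec\theta)^{2T-2})$ if the angle is bounded only for the matrix that includes all congestion.

Section II reviews earlier work, and Section III sets up the model. Section IV proves the power law and its consequences. Section V treats the exponential regime. Section VI evaluates the bounds, and Section VII concludes. Supporting proofs are in the Appendix.

## II. Related Works

Candogan, Bimpikis and Ozdaglar [2] characterize optimal static prices for a divisible good with linear-quadratic utilities. They show that these prices do not depend on the network when ties are symmetric, and they relate the value of network information to asymmetry. Gong, Duan and Chen [3] add wireless congestion, and [1] makes the market dynamic. We use the model of [1].

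Asymmetry also appears in other models of pricing over time. Hartline, Mirrokni and Sundararajan [4] and Fotakis and Siminelakis [5] approximate the optimal revenue when each buyer receives one offer for an indivisible good. Zhou and Chen [6] study sequential consumption and show that optimal prices cease to be independent of the launch sequence when interactions are asymmetric. Makhdoumi, Malekian and Ozdaglar [7] show that network imbalance raises revenue in a block model with forward-looking unit-demand buyers. To our knowledge, the largest gain of dynamic over static pricing has not been determined as a function of asymmetry and horizon.

Our tools have classical sources. The angle is that of the numerical range, which governs cyclic monotonicity of linear operators [8], [9]. Proposition 1 is a one-sided version of Schoenberg's inequality for the kernel $|t|^\gamma$ [10]. Matching the angle of a kernel with that of an operator is a standard idea for Volterra equations [11]. Our network is a fractional power of a directed path, and fractional powers are known to reduce the angle [12]. Its weights form the Sibuya distribution [13]. Acyclic graphs with edges at every length scale were used for other lower bounds in [14], [15]. What we add is the connection between these tools and non-negative prices, and the resulting revenue bounds.

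## III. System Model

### A. Basic static model

A mobile network operator (MNO) sells data to users $1,\dots,N$. At a demand profile $y\ge0$, the utility of user $i$ before payments is

$$a_iy_i-b_iy_i^2+\sum_j g_{ij}y_iy_j-\frac c2\Big(\sum_jy_j\Big)^2. \tag{1}$$

Here $a_i,b_i>0$, $c\ge0$, $g_{ij}\ge0$ and $g_{ii}=0$. We do not require $g_{ij}=g_{ji}$. Put $\Lambda=\operatorname{diag}(2b_1,\dots,2b_N)$, $G=(g_{ij})$ and

$$H=\Lambda-G+c\mathbf 1\mathbf 1^\top .$$

The marginal value of user $i$ is $(a-Hy)_i$. We always assume that $H+H^\top$ is positive definite. The optimal static revenue, over personalized prices of either sign, is then

$$\Pi_s=\max_{y\ge0}\;y^\top(a-Hy). \tag{2}$$

Assumption 1 of [1] is equivalent to $H\mathbf 1>0$. All our examples satisfy it, and our upper bounds do not need it.

### B. Dynamic model extension

In period $k$, the MNO offers user $i$ a unit price $p_i^k\ge0$, and she buys $x_i^k\ge0$. Let $y^k=x^1+\dots+x^k$ and $y^0=0$. She maximizes (1), evaluated at the cumulative profile she perceives, minus her current payment. We denote this profile by $y^{k,i}$. Its $i$th coordinate is $y_i^k$, and her optimality condition is

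$$p_i^k\ge(a-Hy^{k,i})_i,\qquad\text{with equality if }x_i^k>0. \tag{3}$$

Three conventions for the other coordinates occur in [1].

- **Sequential protocol.** The MNO chooses a visiting order in each period. User $i$ perceives $y_j^k$ for users visited before her and $y_j^{k-1}$ for the others.
- **Equilibrium protocol.** Users anticipate all current purchases, so $y^{k,i}=y^k$.
- **Simultaneous protocol.** Influence arrives one period late, so user $i$ perceives $y_j^{k-1}$ for all $j\ne i$.

The revenue of period $k$ is $r_k=(p^k)^\top x^k$. For a given protocol, $\Pi_T$ is the supremum of $r_1+\dots+r_T$ over all schemes, and $\Pi_\infty=\sup_T\Pi_T$. When we describe a scheme, users not mentioned in a period receive prices high enough that they buy nothing.

### C. Asymmetry angle

Write a real matrix as $K=S+A$, with $S$ symmetric and $A$ antisymmetric. If $S$ is positive definite, the *angle* of $K$ is

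$$\arctan\|S^{-1/2}AS^{-1/2}\|_2 .$$

The angle is at most $\theta$ exactly when $|\operatorname{Im}v^*Kv|\le\tan\theta\,\operatorname{Re}v^*Kv$ for all complex vectors $v$. It is unchanged by an invertible real congruence. It does not increase when we take a principal submatrix or add a symmetric positive semidefinite matrix.

For antisymmetric $B$ we have $\|I+B\|_2^2=1+\|B\|_2^2$. Hence an angle of at most $\theta$ implies, for real $u,v$,

$$|u^\top Kv|\le\sec\theta\,\sqrt{u^\top Ku}\,\sqrt{v^\top Kv}. \tag{4}$$

We use three standard facts about a matrix $K$ with positive definite symmetric part [16, Ch. 3].

- **(F1)** For every vector $f$, exactly one $y\ge0$ satisfies $Ky\ge f$ and $y^\top(Ky-f)=0$. In particular, equilibrium demands are unique.
- **(F2)** Some $v>0$ satisfies $Kv>0$.
- **(F3)** If the off-diagonal entries of $K$ are non-positive, then $K^{-1}$ is entrywise non-negative.

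## IV. Revenue Gain of Dynamic Pricing

### A. Problem formulation and upper bound

Let $c_0=\min\{c,\min_{i\ne j}g_{ij}\}$ be the part of congestion that every tie offsets, and let $c_1=c-c_0$. Define the *social matrix*

$$M=\Lambda-G+c_0\mathbf 1\mathbf 1^\top,\qquad\text{so that}\qquad H=M+c_1\mathbf 1\mathbf 1^\top .$$

The off-diagonal entries of $M$ are non-positive. If some tie is absent, then $M=\Lambda-G$. If every tie is at least $c$, as in Appendix A of [1], then $c_1=0$ and $M=H$.

Fix $\theta\in(0,\pi/2)$ and put $\gamma=2\theta/\pi$.

**Assumption 1.** *The matrix $M$ has positive definite symmetric part and angle at most $\theta$. In the simultaneous protocol, also $c_1=0$.*

**Theorem 1.** *Under Assumption 1, every scheme with non-negative prices satisfies, for all weights $\ell_1,\dots,\ell_T\ge0$,*

$$\sum_{k=1}^T\ell_k^\gamma r_k\le\min\{4,2+5\gamma\}\Big(\sum_{k=1}^T\ell_k\Big)^{\gamma}\Pi_s .$$

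*In particular, $\Pi_T\le\min\{4,2+5\gamma\}\,T^\gamma\,\Pi_s$.*

*Proof.* We may assume $\sum_k\ell_k=1$. Define

$$s^k=a-My^k,\qquad e_i^k=c_1\mathbf 1^\top y^{k,i},\qquad D_m=\sum_{k\le m}(x^k)^\top(a-e^k),\qquad q_m=(y^m)^\top My^m .$$

The congestion cost $e_i^k$ is non-decreasing in $k$, because $y^{k,i}\le y^k\le y^{k+1,i}$.

*Step 1: non-negative prices.* We claim that whenever $x_i^k>0$,

$$s_i^k-e_i^k\ge p_i^k,\qquad\text{and}\qquad s_i^l-e_i^k\ge0\quad\text{for all }l\ge k. \tag{5}$$

By (3), $p_i^k+e_i^k=(a-My^{k,i})_i$. Passing from $y^{k,i}$ to $y^k$ raises only the demands of other users, which cannot decrease the right-hand side. This gives the first inequality. For the second, let $k'\in[k,l]$ be the last period up to $l$ in which user $i$ buys. Then $s_i^l\ge s_i^{k'}\ge e_i^{k'}\ge e_i^k$.

*Step 2: comparison with static pricing.* By (5),

$$D_m-q_m=\sum_{k\le m}(x^k)^\top(s^m-e^k)\ge0 .$$

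List the individual purchases of the first $m$ periods chronologically as $\xi_1,\xi_2,\dots$, breaking ties arbitrarily. In the sequential and equilibrium protocols, the congestion cost attached to $\xi_j$ is at least $c_1(\xi_1+\dots+\xi_j)$. Therefore

$$\sum_{k\le m}(x^k)^\top e^k\ge\frac{c_1}2(\mathbf 1^\top y^m)^2 .$$

In the simultaneous protocol both sides are zero. Evaluating (2) at $y^m/2$ now gives $\Pi_s\ge D_m/2-q_m/4$. Since $q_m\le D_m$, we obtain

$$D_m-\tfrac12q_m\le2\Pi_s,\qquad D_m\le4\Pi_s. \tag{6}$$

*Step 3: the angle.* Put $t_0=0$ and $t_k=\ell_1+\dots+\ell_k$. Let $\tau\ge1$ be a finitely supported random variable with an independent copy $\tau'$. Define

$$\beta=\tfrac12\mathbb E|\tau-\tau'|^\gamma,\qquad h_{k,T}=\mathbb E(\tau-t_{k-1})^\gamma,\qquad h_{k,l}=(t_l-t_{k-1})^\gamma\quad(k-1\le l<T).$$

Place the vector $x^k$ at time $t_{k-1}$. At each value $u$ of $\tau$, place the vector $-\Pr(\tau=u)\,y^T$. These vectors sum to zero, so Proposition 1 below gives

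$$\sum_k(x^k)^\top M\Big(\sum_{l=k+1}^Th_{k,l-1}x^l-h_{k,T}\,y^T\Big)+\beta q_T\le0 .$$

For $l\ge k$, let $\Delta_{k,l}=h_{k,l}-h_{k,l-1}$. Then $\Delta_{k,l}\ge0$, $\Delta_{k,k}\ge\ell_k^\gamma$ and $\sum_{l\ge k}\Delta_{k,l}=h_{k,T}$. Summation by parts shows that the vector in parentheses is $-\sum_{l\ge k}\Delta_{k,l}y^l$. Thus

$$\sum_{k\le l}\Delta_{k,l}(x^k)^\top My^l\ge\beta q_T .$$

Substitute $My^l=(a-e^k)-(s^l-e^k)$ and apply (5). This yields

$$\sum_k\ell_k^\gamma r_k\le\sum_{k\le l}\Delta_{k,l}(x^k)^\top(s^l-e^k)\le\sum_kh_{k,T}(D_k-D_{k-1})-\beta q_T. \tag{7}$$

By approximation, (7) holds for every bounded random variable $\tau\ge1$.

*Step 4: the choice of $\tau$.* Suppose that $\mathbb E(\tau-1)^\gamma\ge2\beta$. Then the numbers $\eta_k=h_{k,T}-2\beta$ are non-negative and non-increasing. With $\eta_{T+1}=0$, the right-hand side of (7) equals

$$\sum_k(\eta_k-\eta_{k+1})D_k+2\beta\big(D_T-\tfrac12q_T\big).$$

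By (6), this is at most $4(\eta_1+\beta)\Pi_s=4(\mathbb E\tau^\gamma-\beta)\Pi_s$.

The choice $\tau\equiv1$ gives the constant $4$. If $\tau$ is uniform on $[1,2]$, then

$$\beta=\frac1{(1+\gamma)(2+\gamma)}\ge\frac12-\frac{3\gamma}4,\qquad \mathbb E(\tau-1)^\gamma=\frac1{1+\gamma}\ge2\beta,\qquad \mathbb E\tau^\gamma\le\Big(\frac32\Big)^\gamma\le1+\frac\gamma2 .$$

This gives the constant $2+5\gamma$. ∎

**Proposition 1.** *Let $M$ have angle at most $\theta=\pi\gamma/2$. If real vectors $d_1,\dots,d_n$ sum to zero, then for all real $t_1,\dots,t_n$,*

$$\sum_{j,m:\;t_j<t_m}(t_m-t_j)^\gamma\,d_j^\top Md_m\le0 .$$

*Proof.* See Appendix A. ∎

For reciprocal ties, letting $\theta\downarrow0$ in Theorem 1 recovers the factor two. For a discount factor $\delta\in(0,1)$, the weights $\ell_k=\delta^{(k-1)/\gamma}$ bound the discounted revenue by $4(1-\delta)^{-\gamma}\Pi_s$.

We record a further consequence for $c_1=0$. Let $y^*=M^{-1}a$ be the demand at zero prices. A user who has bought has $s_i^k\ge0$ by (5), and any other user has $s_i^k\ge a_i$. Hence $y^k\le y^*$ by (F3). Taking $\tau\equiv1$ and equal weights in (7) gives

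$$\Pi_T\le T^\gamma\,a^\top y^*. \tag{8}$$

**Remark 1.** Restricting the static benchmark to non-negative prices changes it by a factor of at most $\sec^2\theta$. Apply (F1) to $H$ and $a$, and call the solution $y^\circ$. The prices $a/2$ induce the demand $y^\circ/2$ and earn $\frac14(y^\circ)^\top Hy^\circ$. Since $a\le Hy^\circ$ and $H$ has angle at most $\theta$, (2) and (4) give $\Pi_s\le\frac14\sec^2\theta\,(y^\circ)^\top Hy^\circ$.

### B. A network that attains the bound

Define weights by

$$(1-z)^\gamma=1-\sum_{d\ge1}w_dz^d,\qquad w_d=\frac\gamma d\prod_{j=1}^{d-1}\Big(1-\frac\gamma j\Big).$$

They are positive and sum to one. For any $c\in[0,1)$, the *fractional network* $\mathcal F(N,\gamma)$ has

$$b_i=\frac{1-c}2,\qquad g_{ij}=\begin{cases}c+w_{i-j},&i>j,\\ c,&i<j,\end{cases}\qquad a_i=1-\sum_{d<i}w_d=\prod_{j=1}^{i-1}\Big(1-\frac\gamma j\Big).$$

Net of congestion, each user is influenced only by her predecessors, with a strength that decays as a power of the distance. Here $c_1=0$. The matrix $H=M$ is lower triangular with unit diagonal, and $H\mathbf 1=a>0$. Thus $y^*=\mathbf 1$.

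**Proposition 2.** *The matrix of $\mathcal F(N,\gamma)$ has angle at most $\theta$. Moreover, with $\Gamma$ the gamma function,*

$$A_N:=\sum_{i=1}^Na_i\le\frac{N^{1-\gamma}}{\Gamma(2-\gamma)},\qquad \Pi_s\le\frac{A_N}{2\max\{1,2\cos^2\theta\}} .$$

*Proof.* See Appendix B. ∎

For a given protocol, let $R(T,\theta)$ be the supremum of $\Pi_T/\Pi_s$ over markets of any size that satisfy Assumption 1.

**Theorem 2.** *In the sequential and equilibrium protocols, for all $T\ge1$ and $\theta\in(0,\pi/2)$,*

$$0.44\,T^{2\theta/\pi}\le R(T,\theta)\le4\,T^{2\theta/\pi}.$$

*In the simultaneous protocol, the same holds for $T\ge2$ with $0.14$ in place of $0.44$. In all three protocols, $R(T,\theta)/T^{2\theta/\pi}\to2$ as $\theta\to0$ and $T\to\infty$, at any relative rates.*

*Proof.* The upper bounds follow from Theorem 1. In $\mathcal F(N,\gamma)$, once users $1,\dots,i-1$ hold one unit each, the marginal value of user $i$ is

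$$a_i+\sum_{d<i}w_d-y_i=1-y_i .$$

Fix an integer $n\ge1$ and serve the users in increasing order. Offer each user the successive prices $1-j/(n+1)$ for $j=1,\dots,n+1$. She buys $1/(n+1)$ at each offer, ends with one unit, and pays $n/(2(n+1))$ in total.

This takes $(n+1)N$ periods in any protocol. The last offer to each user is free. In the sequential and equilibrium protocols, it can share a period with the first offer to the next user, so $nN$ periods suffice. By Proposition 2, the ratio of the revenue to $\Pi_s$ is at least

$$\frac n{n+1}\,\max\{1,2\cos^2\theta\}\,\Gamma(2-\gamma)\,N^\gamma. \tag{9}$$

Recall that $\Gamma>0.885$ on $[1,2]$. Taking $n=1$ and $N=T$ gives the constant $0.44$. In the simultaneous protocol, taking $n=1$ and $N=\lfloor T/2\rfloor\ge T/3$ gives $0.14$.

For the limit, fix $n$ and take $N=\lfloor T/(n+1)\rfloor$. As $\theta\to0$ and $T\to\infty$, expression (9) divided by $T^\gamma$ tends to $2n/(n+1)$. Since $n$ is arbitrary, this matches the upper constant $2+5\gamma$. ∎

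**Remark 2.** Theorem 1 fails at every positive angle if negative prices are allowed. In $\mathcal F(N,\gamma)$, sell $L$ units to each user in turn, in two equal steps. The prices for user $i$ are $a_i+L(1-a_i)-jL/2$ for $j=1,2$. The revenue is $LA_N+L^2(N/4-A_N)$, which is unbounded in $L$ once $N$ is large.

The sequential scheme of [1] maximizes the revenue of the current period, and its simultaneous scheme sells the same vector in every period. Both were derived for reciprocal ties. The next result shows what happens when these rules are applied to non-reciprocal ties.

**Proposition 3.** *Let Assumption 1 hold with $c_1=0$.*

1. *In any protocol, a scheme with the same demand vector in every period earns at most $2\Pi_s$.*
2. *Let $\tan^2\theta<1/2$, and let the MNO maximize current revenue over non-negative prices in each period. In the equilibrium protocol, it earns at most $2\Pi_s/(1-2\tan^2\theta)$ over any horizon. The same holds in the sequential protocol if $H$ is triangular and the visiting order is also optimized.*

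*Proof.* See Appendix C. ∎

On $\mathcal F(T,\gamma)$ with $\theta\le\pi/6$, in the sequential or equilibrium protocol, both rules therefore earn at most $6\Pi_s$. The optimum is at least $0.44\,T^\gamma\Pi_s$.

### C. Number of periods required

Call a market *acyclic* if $c_1=0$ and $H$ is lower triangular after renumbering the users. For $c=0$, this says that the social graph has no directed cycle.

**Theorem 3.** *Consider the sequential or equilibrium protocol, and let $1\le T\le N$.*

1. *Every acyclic market with $N$ users that satisfies Assumption 1 has $\Pi_T\ge\frac1{16}(T/N)^\gamma\,\Pi_\infty$.*
2. *The market $\mathcal F(N,\gamma)$ has $\Pi_T\le2.3\,(T/N)^\gamma\,\Pi_\infty$.*
3. *Fix $\rho,\nu\in(0,1)$. There are acyclic markets with $N\to\infty$ users and angle $O(1/\log N)$, in which $H=I-W$ and $W\ge0$ has all row and column sums at most $\rho$, such that*

$$\Pi_T\le\big((1-\rho)^{1-\nu}+o(1)\big)\Pi_\infty\qquad\text{for all }T\le N^\nu .$$

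*Proof.* See Appendix D. ∎

By part 3, a fraction $1-\varepsilon$ of the long-run revenue can require $N^{1-O_\rho(\varepsilon)}$ periods, even though the total net influence on each user is at most $\rho$ and the angle tends to zero.

Reciprocal ties behave differently. If $H$ is symmetric and $c_1=0$, then $\Pi_\infty\le2\Pi_s=\frac12a^\top y^*$. In the equilibrium protocol, the prices $p^k=(1-\frac k{T+1})a$ sell $y^*/(T+1)$ per period and earn $\frac T{2(T+1)}a^\top y^*$. Thus $\lceil1/\varepsilon\rceil$ periods suffice for every $N$.

## V. Markets Stabilized by Congestion

Assumption 1 requires positive definiteness before the residual congestion $c_1\mathbf 1\mathbf 1^\top$ is added. We now impose the angle bound only on $H$. The static problem remains strictly concave, but the growth rate of the gain changes.

**Theorem 4.** *Let $\theta\in(0,\pi/2)$ and $T\ge2$.*

1. *If $H$ has angle at most $\theta$, then in the equilibrium protocol $\Pi_T\le2(\sec\theta)^{2T-2}\,\Pi_s$.*
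2. *There is a market in which $H$ has angle at most $\theta$, $H\mathbf 1>0$, and $\Pi_T\ge\frac15(\sec\theta)^{2T-2}\,\Pi_s$ in each of the three protocols.*

*Proof.* See Appendix E. ∎

The example has $T$ groups of users. The MNO offers free data to one group in each of the first $T-1$ periods and charges only the last group. Later congestion may make an earlier purchase unattractive, but the data already consumed continues to influence other users.

## VI. Performance Evaluation

Table I evaluates the proved bounds on $R(T,\theta)$ in the sequential and equilibrium protocols. No simulation is involved. The lower ends come from (9), with $n=2$ for $30^\circ$ and $n=1$ otherwise. The upper ends come from Theorem 1. The horizon $T=50$ is the one used in the experiments of [1].

**Table I. Bounds on the largest ratio of dynamic to static revenue, rounded outward.**

| Angle | Exponent $\gamma$ | $T=50$ | $T=1000$ |
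|---|---|---|---|
| $0^\circ$ | $0$ | at most 2 | at most 2 |
| $30^\circ$ | $1/3$ | 2.6 to 13.6 | 7.1 to 36.7 |
| $45^\circ$ | $1/2$ | 3.1 to 28.3 | 14.0 to 126.5 |
| $60^\circ$ | $2/3$ | 6.0 to 54.3 | 44.6 to 400 |

If the bound of $30^\circ$ is imposed only on $H$, Theorem 4 places the largest equilibrium ratio for $T=50$ between $2.6\times10^5$ and $2.7\times10^6$. These figures describe extremal markets and are not predictions for measured social graphs.

## VII. Conclusion

For myopic users and non-negative prices, we have determined the largest gain of dynamic over static pricing up to absolute constants. Under Assumption 1 it has order $T^{2\theta/\pi}$, and an acyclic network with power-law ties attains it. If only the full interaction matrix has angle at most $\theta$, the largest gain in the equilibrium protocol has order $(\sec\theta)^{2T-2}$. We have not determined the best constants at a fixed positive angle, or the dependence on the number of users in networks with cycles.

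## Appendix

### A. Proof of Proposition 1

Put $\mu_{jm}=d_j^\top Md_m$, so that $\sum_{j,m}\mu_{jm}=0$. For $\omega>0$, let $v=\sum_je^{\mathrm i\omega t_j}d_j$. Then

$$v^*Mv=\sum_{j,m}\mu_{jm}e^{\mathrm i\omega(t_m-t_j)} .$$

The angle condition gives $\sin\theta\operatorname{Re}v^*Mv-\cos\theta\operatorname{Im}v^*Mv\ge0$. Hence

$$\sum_{j,m}\mu_{jm}\big[\sin\big(\theta-\omega(t_m-t_j)\big)-\sin\theta\big]\ge0. \tag{10}$$

Let $C=\Gamma(1-\gamma)/\gamma$. For $0<\gamma<1$ and real $t$, we have the classical, absolutely convergent integrals

$$\int_0^\infty\frac{1-\cos\omega t}{\omega^{1+\gamma}}\,d\omega=C\cos\frac{\pi\gamma}2\,|t|^\gamma,\qquad \int_0^\infty\frac{\sin\omega t}{\omega^{1+\gamma}}\,d\omega=C\sin\frac{\pi\gamma}2\,\operatorname{sgn}(t)\,|t|^\gamma .$$

Because $\theta=\pi\gamma/2$, they combine to give

$$\int_0^\infty\frac{\sin(\theta-\omega t)-\sin\theta}{\omega^{1+\gamma}}\,d\omega=-C\sin\theta\cos\theta\,(1+\operatorname{sgn}t)\,|t|^\gamma .$$

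This is zero for $t\le0$ and equals $-C\sin(2\theta)\,t^\gamma$ for $t>0$. Integrating (10) against $\omega^{-1-\gamma}$ proves the proposition. ∎

### B. Proof of Proposition 2

The matrix $H$ is the $N\times N$ Toeplitz matrix of the absolutely convergent series $(1-z)^\gamma$. For complex $v$,

$$v^*Hv=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm i\omega})^\gamma\,\Big|\sum_{j=1}^Nv_je^{\mathrm ij\omega}\Big|^2d\omega .$$

For $0<\omega<2\pi$, the number $1-e^{\mathrm i\omega}$ has argument in $(-\pi/2,\pi/2)$. Its $\gamma$th power thus has positive real part and argument in $(-\theta,\theta)$. This proves positive definiteness and the angle bound.

The number $a_i$ is the coefficient of $z^{i-1}$ in $(1-z)^{\gamma-1}$. Therefore $A_N$ is the coefficient of $z^{N-1}$ in $(1-z)^{\gamma-2}$, and

$$A_N=\frac{\Gamma(N+1-\gamma)}{\Gamma(N)\Gamma(2-\gamma)}\le\frac{N^{1-\gamma}}{\Gamma(2-\gamma)} .$$

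The inequality uses log-convexity in the form $\Gamma(N+1-\gamma)\le\Gamma(N)^\gamma\Gamma(N+1)^{1-\gamma}$.

Write $H=I-W$. Row $i$ of $W$ sums to $1-a_i$, and each column sums to at most one. Using $y_iy_j\le(y_i^2+y_j^2)/2$, we get $y^\top Hy\ge\frac12\sum_ia_iy_i^2$. Hence

$$y^\top(a-Hy)\le\sum_ia_i\big(y_i-\tfrac12y_i^2\big)\le\tfrac12A_N .$$

Also $a=H\mathbf 1$ and $\mathbf 1^\top H\mathbf 1=A_N$. With $q=y^\top Hy$, inequality (4) gives

$$y^\top(a-Hy)\le\sec\theta\sqrt{qA_N}-q\le\tfrac14\sec^2\theta\,A_N .$$

The two estimates give the stated bound on $\Pi_s$. ∎

### C. Proof of Proposition 3

Since $c_1=0$, (5) gives $r_k\le(x^k)^\top s^k$ in every protocol.

For part 1, write $x^k=y/T$. Then

$$\sum_kr_k\le a^\top y-\frac{T+1}{2T}\,y^\top Hy\le2\Big(\frac y2\Big)^{\!\top}\Big(a-H\frac y2\Big)\le2\Pi_s .$$

For part 2, let $z^k=y^*-y^k$ and $Q_k=(z^k)^\top Hz^k$. As shown before (8), both $z^k$ and $s^k=Hz^k$ are non-negative. In period $k$, the prices $s^{k-1}/2$ would sell $z^{k-1}/2$ and earn $Q_{k-1}/4$. This holds in the equilibrium protocol, and in the sequential protocol when users are visited in an order that makes $H$ lower triangular. Thus $Q_{k-1}\le4r_k$. Evaluating (2) at $y^*/2$ also gives $Q_0\le4\Pi_s$.

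By (4) and the arithmetic-geometric mean inequality,

$$r_k\le(z^{k-1}-z^k)^\top Hz^k\le\tfrac12\big(\sec^2\theta\,Q_{k-1}-Q_k\big)\le\tfrac12(Q_{k-1}-Q_k)+2\tan^2\theta\;r_k .$$

Summing over $k$ gives $(1-2\tan^2\theta)\sum_kr_k\le Q_0/2\le2\Pi_s$. ∎

### D. Proof of Theorem 3

Number the users so that $H$ is lower triangular. Sequential visits in increasing order then produce the same demands as the equilibrium protocol. Put $V_i=H_{ii}(y_i^*)^2$.

Since $y^k\le y^*$ and the off-diagonal entries of $H$ are non-positive, every positive purchase has price

$$p_i^k\le\big(H(y^*-y^k)\big)_i\le H_{ii}(y_i^*-y_i^k).$$

User $i$ therefore pays at most $\int_0^{y_i^*}H_{ii}(y_i^*-t)\,dt=V_i/2$ in total. Conversely, once her predecessors hold their zero-price demands, her marginal value is exactly $H_{ii}(y_i^*-y_i)$. The scheme in the proof of Theorem 2, with her prices multiplied by $H_{ii}y_i^*$, collects $nV_i/(2(n+1))$ from her. Taking $n\to\infty$ and $n=1$ respectively gives

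$$\Pi_\infty=\tfrac12\sum_iV_i,\qquad \Pi_N\ge\tfrac14\sum_iV_i. \tag{11}$$

*Part 1.* Split the users into $T$ consecutive nonempty blocks of size at most $L=\lceil N/T\rceil$. For a block $B$, put $a^B=H_{BB}y_B^*$, which satisfies $a^B\ge a_B>0$. Once all earlier blocks hold their zero-price demands, $B$ is itself an acyclic market. It has matrix $H_{BB}$, intrinsic values $a^B$, zero-price demand $y_B^*$, and angle at most $\theta$. Applying (8) and (11) to this market gives

$$\tfrac14\sum_{i\in B}V_i\le L^\gamma\,(a^B)^\top y_B^* .$$

In period $k$, offer price zero to block $k-1$, if it exists, and offer the prices $a^B/2$ to the $k$th block $B$. The former reaches its zero-price demand. The latter buys $y_B^*/2$ and pays $\frac14(a^B)^\top y_B^*$. The total revenue is at least

$$\frac1{16L^\gamma}\sum_iV_i=\frac{\Pi_\infty}{8L^\gamma}\ge\frac1{16}\Big(\frac TN\Big)^\gamma\Pi_\infty .$$

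*Part 2.* For $\mathcal F(N,\gamma)$, (11) gives $\Pi_\infty=N/2$. By (8) and Proposition 2, $\Pi_T\le T^\gamma N^{1-\gamma}/0.885$. The claim follows.

*Part 3.* For $N\ge2$, choose $\gamma=\gamma_N\in(0,1)$ so that $a_N=\prod_{j<N}(1-\gamma/j)=1-\rho$. This is possible because the product decreases continuously from one to zero on $[0,1]$. All row and column sums of $W$ are then at most $\sum_{d<N}w_d=\rho$.

Let $\lambda=-\ln(1-\rho)$. Taking logarithms gives $\gamma\sum_{j<N}1/j\le\lambda$, so $\gamma=O(1/\log N)$. It follows that $\lambda=\gamma\sum_{j<N}1/j+O(\gamma^2)$, and hence $N^{-\gamma}\to1-\rho$. For $T\le N^\nu$, Theorem 1 and Proposition 2 give

$$\frac{\Pi_T}{\Pi_\infty}\le\frac{(2+5\gamma)\sec^2\theta}{2\,\Gamma(2-\gamma)}\,N^{-\gamma(1-\nu)}\longrightarrow(1-\rho)^{1-\nu}.\qquad∎$$

### E. Proof of Theorem 4

*Part 1.* Write $H=S+A$ as in Section III-C. Let $\hat y$ attain (2), and put $\hat a=2S\hat y$. The optimality conditions give $a\le\hat a$ and $\Pi_s=\hat y^\top S\hat y$. Define

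$$\sigma^k=\hat a-Hy^k,\qquad E_k=(\sigma^k)^\top S^{-1}\sigma^k .$$

Then $E_0=4\Pi_s$, and (3) gives $r_k\le(x^k)^\top\sigma^k$.

Fix $k$, and let $u=S^{-1/2}\sigma^{k-1}$, $v=S^{1/2}x^k$ and $B=S^{-1/2}AS^{-1/2}$. We have

$$S^{-1/2}\sigma^k=u-v-Bv,\qquad v^\top Bv=0,\qquad \|Bv\|\le\tan\theta\,\|v\|,\qquad r_k\le v^\top(u-v).$$

Decompose $u=u_\parallel+u_\perp$ along the span of $v$ and its orthogonal complement. By the Cauchy-Schwarz inequality,

$$\begin{aligned}E_k&\le\|u_\parallel-v\|^2+\big(\|u_\perp\|+\tan\theta\,\|v\|\big)^2\\ &\le\sec^2\theta\,\big(\|u_\parallel-v\|^2+\|u_\perp\|^2+\|v\|^2\big)\\ &=\sec^2\theta\,\big(E_{k-1}-2v^\top(u-v)\big).\end{aligned}$$

Thus $2r_k\le E_{k-1}-\cos^2\theta\,E_k$. Multiplying by $(\cos\theta)^{2k-2}$ and summing gives

$$\sum_{k=1}^T(\cos\theta)^{2k-2}r_k\le2\Pi_s .$$

Since each $r_k\ge0$, part 1 follows.

*Part 2.* We first build a $T\times T$ interaction matrix and then realize it as a market of the form (1).

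Let $\zeta=1-\mathrm i\tan\theta$, so that $|\zeta|=\sec\theta$. On $\mathbb C$, define the real bilinear form

$$\phi(u,v)=\operatorname{Re}(\bar\zeta\,\bar u\,v)=\operatorname{Re}(\bar uv)-\tan\theta\,\operatorname{Im}(\bar uv).$$

Put $z_k=\zeta^{k-1}$ for $1\le k\le T-1$, and

$$u_1=-1,\qquad u_k=z_{k-1}-z_k\quad(1<k<T),\qquad u_T=\tfrac12\bar\zeta z_{T-1}.$$

Then $u_1+\dots+u_k=-z_k$ for $k<T$. With $\delta_{kl}$ the Kronecker symbol, define

$$K_{kl}=\phi(u_k,u_l)+\delta_{k1}\delta_{l1}+\frac{\delta_{kl}}T,\qquad f_k=2\delta_{k1}+\frac1T .$$

We have $\phi(u,u)=|u|^2$, and the antisymmetric part of $\phi$ is bounded in absolute value by $\tan\theta\,|u||v|$. Hence $K$ has positive definite symmetric part and angle at most $\theta$. For every real vector $y$,

$$f^\top y-y^\top Ky\le(2y_1-y_1^2)+\frac1T\sum_k(y_k-y_k^2)\le\frac54. \tag{12}$$

Consider selling one unit to coordinate $k$ in period $k$. The required price is $\pi_k=f_k-\sum_{l\le k}K_{kl}$. Clearly $\pi_1=0$. For $1<k<T$, we have $u_k=\mathrm i\tan\theta\,z_{k-1}$ and $z_k=\zeta z_{k-1}$, so

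$$\pi_k=\phi(u_k,z_k)=\operatorname{Re}\big(-\mathrm i\tan\theta\,|\zeta|^2|z_{k-1}|^2\big)=0 .$$

Finally,

$$\pi_T=\phi(u_T,z_{T-1})-\phi(u_T,u_T)=|u_T|^2=\tfrac14(\sec\theta)^{2T-2}. \tag{13}$$

To realize this as a market, use (F2) to choose $v>0$ with $Kv>0$. Let $K'=\operatorname{diag}(v)K\operatorname{diag}(v)$, so that $K'\mathbf 1>0$. Create $T$ groups of $n$ users. For a user $i$ in group $k$, set $a_i=v_kf_k>0$ and

$$H_{ij}=\begin{cases}K'_{kk},&j=i,\\ 0,&j\ne i\text{ is in group }k,\\ K'_{kl}/n,&j\text{ is in group }l\ne k.\end{cases}$$

Let $c=\frac12\min_kK'_{kk}$, and take $n$ large enough that every off-diagonal entry of $H$ is at most $c$. The parameters $b_i=(H_{ii}-c)/2>0$ and $g_{ij}=c-H_{ij}\ge0$, for $i\ne j$, define a market of the form (1) with matrix $H$. It satisfies $H\mathbf 1>0$.

The matrix $H$ acts as $K'$ on vectors that are constant within groups. It acts as the scalar $K'_{kk}$ on zero-sum vectors supported on group $k$. It is therefore orthogonally similar to the direct sum of $K'$ and a positive diagonal matrix, and its angle is at most $\theta$.

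Since $a$ is constant within groups, the same decomposition shows that averaging demands within groups cannot reduce the objective in (2). If each user in group $k$ has demand $y_k/v_k$, that objective equals $n(f^\top y-y^\top Ky)$. By (12), $\Pi_s\le5n/4$.

In period $k$, offer the price $v_k\pi_k\ge0$ to group $k$. Users in the same group have no net influence on one another, so in every protocol each of them buys $1/v_k$. By (13), the total revenue is

$$n\pi_T=\frac n4(\sec\theta)^{2T-2}\ge\frac15(\sec\theta)^{2T-2}\,\Pi_s.\qquad∎$$

## References

[1] Z. Xiong, D. Niyato, P. Wang, Z. Han and Y. Zhang, "Dynamic pricing for revenue maximization in mobile social data market with network effects," arXiv:1808.04039, 2018.

[2] O. Candogan, K. Bimpikis and A. Ozdaglar, "Optimal pricing in networks with externalities," *Operations Research*, vol. 60, no. 4, pp. 883–905, 2012.

[3] X. Gong, L. Duan and X. Chen, "When network effect meets congestion effect: Leveraging social services for wireless services," in *Proc. ACM MobiHoc*, 2015.

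[4] J. Hartline, V. Mirrokni and M. Sundararajan, "Optimal marketing strategies over social networks," in *Proc. WWW*, 2008.

[5] D. Fotakis and P. Siminelakis, "On the efficiency of influence-and-exploit strategies for revenue maximization under positive externalities," arXiv:1110.1894, 2011.

[6] J. Zhou and Y.-J. Chen, "Optimal pricing with sequential consumption in networks," *Operations Research*, vol. 66, 2018.

[7] A. Makhdoumi, A. Malekian and A. Ozdaglar, "Strategic dynamic pricing with network effects," arXiv:1706.01131, 2017.

[8] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," in *Proc. Symposia in Pure Mathematics*, vol. 18, part 1, 1970.

[9] E. S. W. Shiu, "Cyclically monotone linear operators," *Proc. Amer. Math. Soc.*, vol. 59, pp. 127–132, 1976.

[10] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, pp. 522–536, 1938.

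[11] J. Prüss, *Evolutionary Integral Equations and Applications*. Birkhäuser, 1993.

[12] T. Kato, "Fractional powers of dissipative operators," *J. Math. Soc. Japan*, vol. 13, pp. 246–274, 1961.

[13] M. Sibuya, "Generalized hypergeometric, digamma and trigamma distributions," *Ann. Inst. Statist. Math.*, vol. 31, 1979.

[14] P. Erdős, R. L. Graham and E. Szemerédi, "On sparse graphs with dense long paths," *Computers and Mathematics with Applications*, vol. 1, 1975.

[15] M. Charikar, K. Makarychev and Y. Makarychev, "On the advantage over random for maximum acyclic subgraph," in *Proc. IEEE FOCS*, 2007.

[16] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.
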